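# A Short Proof of Near-Sub-Gaussian Rates for Streaming Clipped SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the analysis of Clipped SGD for streaming estimation when the gradient noise has only a finite covariance, bounded by $\Sigma$. For smooth and strongly convex objectives, Das, Nagaraj, Pal, Suggala and Varshney proved that $T$ samples give an error of order
$$\sqrt{\frac{\mathsf{Tr}(\Sigma)+\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2}\,\ln(\ln(T)/\delta)}{T}}$$
with probability $1-\delta$. We give a short proof of their theorem, with the same step sizes and clipping level. It rests on one pointwise inequality, which bounds the exponential of a clipped step by an expression of degree two in the unclipped gradient. The clipping error is never split into bias and fluctuation, and the only tail bound used is Markov's inequality. The proof also removes the $\ln\ln T$ term and shortens the burn-in. The same argument gives their results for quadratically growing noise, smooth convex objectives, Lipschitz convex objectives and vector martingales.

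## 1 Introduction

Many estimation problems amount to minimizing a convex population risk $F(x)=\mathbb E_{\xi\sim P}[f(x;\xi)]$ from samples of $P$. In the streaming setting, each sample is seen once and only $O(d)$ numbers can be stored. When $P$ is heavy-tailed, one sample can throw stochastic gradient descent far off course. Clipped SGD prevents this by capping the norm of each stochastic gradient.

Das et al. [4] showed that this algorithm comes close to sub-Gaussian accuracy under a second moment assumption alone. Their proof is long, and relies on a vector martingale inequality obtained by repeated PAC-Bayesian refinement. We show that their theorem follows from an exponential version of the textbook one-step identity for SGD.

### 1.1 Near-Sub-Gaussian Error Guarantees

The mean of $T$ Gaussian vectors with covariance $\Sigma$ has squared error $O\big((\mathsf{Tr}(\Sigma)+\|\Sigma\|_2\ln(1/\delta))/T\big)$ with probability $1-\delta$. For Clipped SGD with heavy tails, Tsai et al. [13] obtained a bound in which the confidence term is multiplied by $\mathsf{Tr}(\Sigma)$. The main theorem of [4], their Theorem 1, lowers this coefficient to $\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2}$. For isotropic noise, the coefficient drops from $d$ to $\sqrt d$. This is the theorem we reprove.

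### 1.2 Related Work

**Table 1.** Ingredients of the closest analyses. "Split" means that the clipping error is decomposed into a bias and a martingale difference, whose moments are estimated separately.

| Analysis | Objective | Coefficient of confidence term | Split | Probabilistic argument |
|---|---|---|---|---|
| Nguyen et al. [12] | smooth convex | $\mathsf{Tr}(\Sigma)$ | yes | supermartingale with history-dependent weights, then induction on the iterates |
| Das et al. [4] | those of Theorems 1–4 | $\sqrt{\mathsf{Tr}(\Sigma)\Vert\Sigma\Vert_2}$ in Theorem 1 | yes | scalar and matrix Freedman, iterated PAC-Bayes, then induction on the iterates |
| Liu [9] | Lipschitz plus regularizer | $\sqrt{\mathsf{Tr}(\Sigma)\Vert\Sigma\Vert_2}$ | yes | Freedman for two martingales |
| This paper | those of Theorems 1–4 | $\sqrt{\mathsf{Tr}(\Sigma)\Vert\Sigma\Vert_2}$ in Theorem 1 | no | Markov for one stopped potential |

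**Clipped SGD.** The usual analysis splits the clipping error and applies Bernstein–Freedman inequalities [5, 13]. The closest simplification of [4] that we know is due to Liu [9]. That work shows, for nonsmooth problems, that iterative refinement is unnecessary and that the $\ln\ln T$ term can be removed. It uses four estimates on the clipping error and two applications of Freedman's inequality, and it also covers infinite variance. Its strongly convex bound assumes a $G$-Lipschitz loss and contains a term $G^2/(\mu T)$, so it does not contain Theorem 1 of [4].

**Exponential Potentials.** Working directly with a moment generating function is a known way to analyze SGD with light tails [7, 10]. Nguyen et al. [12] brought this approach to clipped methods, applying it to the centered part of the clipping error. We follow the same general approach. Our Lemma 2 is a standard stopped supermartingale bound, in the spirit of Ville's inequality and Hajek's drift analysis [6].

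**Heavy-tailed Estimation.** Bounding the exponential of a truncated variable by a quadratic in the raw variable is Catoni's idea [2]. Catoni and Giulini [3] treat norm clipping as a scalar shrinkage factor and control its bias by Cauchy–Schwarz. That step is the origin of $\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2}$, both in [4] and here. Zhang et al. [14] use a scalar clipped exponential estimate to reach the fully sub-Gaussian confidence term for nonsmooth problems. Their algorithm is different, and its representation can be exponentially large in $d$.

### 1.3 Contributions

**A One-Step Inequality for Clipped SGD.** Lemma 1 applies Catoni's idea to the whole increment of the squared distance to the optimum. This single estimate replaces the moment bounds for the clipping error and both martingale concentration steps.

**A Short Proof of the Main Theorem.** Appendices A and B contain the complete proof. From outside the paper, it takes only three textbook facts about convexity, listed in Section 3. The result has explicit constants, holds for every $T\ge1$, and needs a burn-in that is only linear in the condition number.

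**The Remaining Theorems.** Appendices C and D treat the convex and martingale theorems of [4] by the same method. The main theorem does not depend on them.

## 2 Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm and $\mathsf{Tr}$ for the trace. The symbol $\lesssim$ hides an absolute constant. Throughout, $\delta\in(0,1/2)$ and $\ell$ is **any** number with $\ell\ge\ln(1/\delta)$. In particular, $\ell>1/2$.

Section 3 sets up the problem. Sections 4–6 state the results, with Theorems 1–5 numbered as in [4]. Section 7 explains the idea, and the appendices give the proofs.

## 3 Background and Problem Formulation

Let $F:\mathbb R^d\to\mathbb R$ be convex, and let $x^*$ minimize $F$ over a closed convex set $\mathcal C$. For $x\in\mathcal C$ and $\xi\sim P$, an oracle returns a vector $g(x;\xi)$ with mean $\nabla F(x)$ and covariance $\Sigma(x)$. If $F$ is not differentiable, $\nabla F(x)$ denotes a subgradient. We use the two noise models of [4].

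**Assumption 1 (Bounded Second Moment).** There is a matrix $\Sigma$ with $\Sigma(x)\preceq\Sigma$ for all $x\in\mathcal C$.

**Assumption 2 (Second Moment with Quadratic Growth).** There are $\alpha,\beta\ge0$ and $d_{\mathsf{eff}}\ge1$ such that, for all $x\in\mathcal C$,
$$\|\Sigma(x)\|_2\le\alpha\|x-x^*\|^2+\beta,\qquad \mathsf{Tr}(\Sigma(x))\le d_{\mathsf{eff}}\big(\alpha\|x-x^*\|^2+\beta\big).$$

We call $F$ $L$-smooth if $\nabla F$ is $L$-Lipschitz. For smooth $F$ we take $\nabla F(x^*)=0$, as the proofs in [4] do (see their Section 7). The following facts are standard; see [11, Chapter 2] and [1, Section 3.1].

- **(F1)** The projection onto $\mathcal C$ satisfies $\|\Pi_{\mathcal C}(y)-x^*\|\le\|y-x^*\|$.
- **(F2)** If $F$ is convex and $L$-smooth, then $\|\nabla F(x)\|^2\le L\langle x-x^*,\nabla F(x)\rangle$.
- **(F3)** If $F$ is also $\mu$-strongly convex, then $\langle x-x^*,\nabla F(x)\rangle\ge\mu\|x-x^*\|^2$.

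**Remark.** Theorem 1 of [4] needs the convention $\nabla F(x^*)=0$. Take $\mathcal C=\mathbb R\times\{0\}$ and $F(a,b)=\frac12a^2+\frac12(b-M)^2$, with exact gradients and starting point $(1,0)$. The step sizes, clipping level and claimed bound do not depend on $M$. But clipping at level $\Gamma$ multiplies each gradient by at most $\Gamma/M$, so for any fixed $T$ the error tends to $1$ as $M\to\infty$.

## 4 Results

Let $\mathsf{clip}_\Gamma(g)=\min\{1,\Gamma/\|g\|\}\,g$, with $\mathsf{clip}_\Gamma(0)=0$.

**Algorithm 1 (Clipped SGD).** Fix $x_1\in\mathcal C$. For $t=1,\dots,T$, draw a fresh sample $\xi_t\sim P$ and set
$$x_{t+1}=\Pi_{\mathcal C}\big(x_t-\eta_t\,\mathsf{clip}_\Gamma(g(x_t;\xi_t))\big).$$
Return the last iterate $x_{T+1}$ or the average $\hat x_T=\frac1T\sum_{t=1}^Tx_t$.

We write $D_t=\|x_t-x^*\|$, and $\mathcal F_t$ for the $\sigma$-field generated by $\xi_1,\dots,\xi_t$.

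### 4.1 Smooth Strongly Convex Objectives

In this subsection, $F$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$, and $\kappa=L/\mu\ge1$.

**Theorem 1 (Smooth Strongly Convex Objectives).** *Suppose Assumption 1 holds. Let $T\ge1$, let $\gamma\ge\max\{160\kappa\ell,\,48\ell^2\}$, and put*
$$R^2=(\gamma+1)^2D_1^2+\frac{T+\gamma}{\mu^2}\Big(\mathsf{Tr}(\Sigma)+\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2}\;\ell\Big).$$
*Run Algorithm 1 with $\eta_t=\frac4{\mu(t+\gamma)}$ and $\Gamma=\mu R/\ell$. With probability at least $1-\delta$, we have $D_t\le\frac{40R}{t+\gamma-1}$ for all $t\le T+1$. In particular,*
$$\|x_{T+1}-x^*\|\le\frac{40(\gamma+1)D_1}{T+\gamma}+\frac{40}\mu\sqrt{\frac{\mathsf{Tr}(\Sigma)+\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2}\;\ell}{T+\gamma}}.$$

Allowing the noise to grow adds very little to the proof, so Appendix B proves the following more general statement.

**Theorem 2 (Quadratic Growth Noise Model).** *Suppose Assumption 2 holds. Let $T\ge1$ and $H=d_{\mathsf{eff}}+\sqrt{d_{\mathsf{eff}}}\,\ell$, and let*
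$$\gamma\ge\max\Big\{160\kappa\ell,\ 48\ell^2,\ \frac{800\alpha H}{\mu^2}\Big\},\qquad R^2=(\gamma+1)^2D_1^2+\frac{(T+\gamma)\beta H}{\mu^2}.$$
*Run Algorithm 1 with $\eta_t=\frac4{\mu(t+\gamma)}$ and $\Gamma=\mu R/\ell$. With probability at least $1-\delta$, we have $D_t\le\frac{40R}{t+\gamma-1}$ for all $t\le T+1$.*

**Comparison to Prior Works.** Choosing $\ell=\ln(\ln(T)/\delta)$ gives the step sizes, clipping levels and error bounds of [4, Theorems 1 and 2]. This choice is admissible for $T\ge3$. The proofs in [4] replace $\ln T$ by a number $K\ge32$, which is admissible for every $T$.

In their Theorem 1, $\gamma$ is a large absolute constant times
$$\max\big\{\kappa^2\ell^2\|\Sigma\|_2/\mathsf{Tr}(\Sigma),\ \kappa^{3/2}\ell,\ \kappa\ell^2\big\}.$$
This meets our condition once the constant is at least $160$; their proof takes it above $10^{10}$. In their Theorem 2, the maximum includes $\kappa^{3/2}\ell$, $\kappa\ell^2$, $\alpha d_{\mathsf{eff}}/\mu^2$ and $\alpha\sqrt{d_{\mathsf{eff}}}\,\ell/\mu^2$, so the constant $1600$ suffices.

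Both theorems are therefore recovered in full. We may also take $\ell=\ln(1/\delta)$ and a smaller $\gamma$, and we do not need their condition $T\gtrsim\ln\ln d$.

### 4.2 Beyond Strongly Convex Objectives

Here Assumption 1 holds with $\Sigma\ne0$, and $D_1>0$. Put $\sigma=\sqrt{\mathsf{Tr}(\Sigma)}$ and $\rho=\sqrt{\|\Sigma\|_2}$. For $\zeta>0$, define
$$\Gamma(\zeta)=\sqrt{\frac{T\rho(\sigma+\zeta)}\ell},\qquad \mathcal E(\zeta)=D_1\sqrt{\frac{\sigma^2+\rho(\sigma+\zeta)\ell}T}+\frac{D_1\zeta(\sigma+\zeta)\ell}{\rho T}.$$
The next two theorems are proved in Appendix C.

**Theorem 3 (Smooth Convex Objectives).** *Let $F$ be convex and $L$-smooth, and let $\Gamma=\Gamma(LD_1)$. There is a constant step size $\eta\in(0,\frac1{4L}]$ for which, with probability at least $1-\delta$,*
$$F(\hat x_T)-F(x^*)\lesssim LD_1^2/T+\mathcal E(LD_1).$$

**Theorem 4 (Lipschitz Convex Objectives).** *Let $F$ be convex and $G$-Lipschitz, and let $\Gamma=\Gamma(G)$. There is a constant step size $\eta\in(0,\frac{D_1}{G\sqrt T}]$ for which, with probability at least $1-\delta$,*
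$$F(\hat x_T)-F(x^*)\lesssim GD_1/\sqrt T+\mathcal E(G).$$

**Remark.** These are the full bounds from the appendices of [4], without their terms of order $T^{-3/2}$. The step size range in Theorem 4 is the one used in their analysis, although their statement prints $G/\sqrt T$. With another clipping level, Liu [9] obtains a sharper bound than Theorem 4.

## 5 Application to Streaming Heavy Tailed Mean Estimation

Suppose $P$ has mean $x^*$ and covariance at most $\Sigma$. Take $\mathcal C=\mathbb R^d$, $F(x)=\frac12\|x-x^*\|^2$ and $g(x;\xi)=x-\xi$. Then $L=\mu=1$ and Assumption 1 holds, so Theorem 1 gives the following.

**Corollary 1 (Mean Estimation).** *Use the parameters of Theorem 1 with $\ell=\ln(1/\delta)$ and $\gamma=320\ell^2$. With probability at least $1-\delta$,*
$$\|x_{T+1}-x^*\|\lesssim\frac{\gamma D_1}{T+\gamma}+\sqrt{\frac{\mathsf{Tr}(\Sigma)+\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2}\,\ln(1/\delta)}{T+\gamma}}.$$

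The regression results of [4] come from checking the hypotheses of Theorems 2–4. Those checks are unaffected by our proof, and we do not repeat them.

## 6 Martingale Concentration without Iterative Refinement

Our analysis of Clipped SGD needs no vector martingale inequality. The method nevertheless gives the one in [4], without its iterated logarithm. The proof is in Appendix D.

**Theorem 5.** *Let $M_t=v_1+\dots+v_t$ be an $\mathbb R^d$-valued martingale with $M_0=0$ and $\|v_t\|\le\Gamma$, where $\Gamma>0$. Suppose the conditional covariance of $v_t$ has trace at most $q_t$ and operator norm at most $p_t$, for deterministic $q_t,p_t$. Let $\bar q,\bar p$ be their averages over $t\le T$. Then*
$$\mathbb P\Big(\max_{t\le T}\|M_t\|\ge2\sqrt{T\bar q}+\frac{4T\bar p}\Gamma+8\Gamma\ln(1/\delta)\Big)\le\delta.$$

Janz [8] proves time-uniform Bernstein inequalities that also separate the trace from the operator norm.

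## 7 Proof Sketch

Let $w=x_t-x^*$, and let the stochastic gradient $g$ have mean $m$. The analysis of ordinary SGD in expectation starts from
$$\mathbb E\|w-\eta g\|^2=\|w\|^2-2\eta\langle w,m\rangle+\eta^2\,\mathbb E\|g\|^2.$$
Lemma 1 shows that clipping upgrades this to an exponential moment. For suitable $\lambda$ and $\Gamma$,
$$\frac1\lambda\ln\mathbb E\,e^{\lambda\|w-\eta\,\mathsf{clip}_\Gamma(g)\|^2}\le\|w\|^2-\eta\langle w,m\rangle+2\eta^2\,\mathbb E\|g\|^2+\frac{\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2}}{\lambda\Gamma^2}.$$

Clipping only rescales $g$. As a result, the part of its error that involves $m$ is a multiple of $\langle w,m\rangle$, and half of the descent term absorbs it. Bounding the norm of the bias would discard this structure and leave several powers of $\|m\|$ to be summed along the trajectory.

We then use the usual potential $(t+\gamma-1)^2D_t^2$, scaled so that the desired bound corresponds to the level $2\ell$. Below this level, Lemma 1 applies. The initial value and all the one-step errors add up to at most $\ell$, so the level is reached with probability at most $e^{-\ell}$.

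## 8 Conclusion and Limitations

The guarantees of [4] follow from a one-step exponential bound and Markov's inequality. We have not improved the coefficient $\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2}$, which enters through a single use of Cauchy–Schwarz. As in [4], the parameters depend on $T$, $\delta$, $D_1$ and the noise bounds, and the smooth results need a stationary minimizer. The numerical constants are not optimized.

## A Preliminaries

Since $e^z\le1+z+z^2$ for $|z|\le1$, and $(A+B)^2\le2A^2+2B^2$, we have
$$e^{A+B}\le1+A+2A^2+2B\qquad\text{whenever } |A|\le\tfrac12 \text{ and } 0\le B\le\tfrac12. \tag{1}$$

**Lemma 1 (One Clipped Step).** *Let $g$ be a random vector with mean $m$. Suppose its covariance has trace at most $\sigma^2$ and operator norm at most $\rho^2$, where $0\le\rho\le\sigma$. Let $w$ be a fixed vector with $\langle w,m\rangle\ge0$, and let $\eta,\lambda,\Gamma>0$ satisfy*
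$$\text{(i) } \|m\|+\sigma\le\tfrac\Gamma2,\qquad\text{(ii) } \lambda\eta\Gamma\|w\|\le\tfrac14,\qquad\text{(iii) } \lambda\eta^2\Gamma^2\le\tfrac12.$$
*Then*
$$\ln\mathbb E\,e^{\lambda\|w-\eta\,\mathsf{clip}_\Gamma(g)\|^2}\le\lambda\Big[\|w\|^2-\eta\langle w,m\rangle+2\eta^2\big(\|m\|^2+\sigma^2\big)\Big]+\frac{\sigma\rho}{\Gamma^2}.$$

*Proof.* Write $\mathsf{clip}_\Gamma(g)=\theta g$, where $\theta=\min\{1,\Gamma/\|g\|\}$. If $\theta<1$, then $\|g\|>\Gamma\ge\|m\|$ and $1-\theta=(\|g\|-\Gamma)/\|g\|$. Hence in all cases
$$0\le1-\theta\le\|g-m\|/\Gamma.$$

Put $X=2\lambda\eta\langle w,g\rangle$ and $B=\lambda\eta^2\|\theta g\|^2$, so that $\lambda\|w-\eta\theta g\|^2=\lambda\|w\|^2-\theta X+B$. By (ii) and (iii), inequality (1) applies with $A=-\theta X=-X+(1-\theta)X$. It gives the pointwise bound
$$e^{-\theta X+B}\le1-X+\frac{\|g-m\|\,|X|}\Gamma+2X^2+2\lambda\eta^2\|g\|^2. \tag{2}$$

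Let $a=\mathbb EX=2\lambda\eta\langle w,m\rangle$. By (ii), we have $0\le a\le\frac{\|m\|}{2\Gamma}$ and $\mathbb EX^2\le a^2+\frac{\rho^2}{4\Gamma^2}$. Cauchy–Schwarz, $\rho\le\sigma$ and (i) then give
$$\mathbb E\Big[\frac{\|g-m\|\,|X|}\Gamma+2X^2\Big]\le\frac\sigma\Gamma\Big(a+\frac\rho{2\Gamma}\Big)+\frac{\|m\|}\Gamma\,a+\frac{\rho^2}{2\Gamma^2}\le\frac a2+\frac{\sigma\rho}{\Gamma^2}.$$
Taking expectations in (2), we obtain
$$\mathbb E\,e^{-\theta X+B}\le1-\frac a2+2\lambda\eta^2\big(\|m\|^2+\sigma^2\big)+\frac{\sigma\rho}{\Gamma^2}.$$
The claim follows from $\ln y\le y-1$. ∎

**Lemma 2 (Level Crossing).** *Let $Y_1,\dots,Y_{T+1}$ be real random variables, with $Y_1$ deterministic and $Y_t$ measurable with respect to $\mathcal F_{t-1}$, for some filtration $(\mathcal F_t)$. Let $h$ and $c_1,\dots,c_T\ge0$ be constants. Suppose that for each $t\le T$,*
$$\ln\mathbb E\big[e^{Y_{t+1}}\mid\mathcal F_{t-1}\big]\le Y_t+c_t\quad\text{on the event }\{Y_t<h\}.$$
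*Then $\mathbb P(\max_{t\le T+1}Y_t\ge h)\le\exp\big(Y_1+\sum_{t=1}^Tc_t-h\big)$.*

*Proof.* Let $W_t=e^h$ if $\max_{j\le t}Y_j\ge h$, and let $W_t=e^{Y_t}$ otherwise. In the first case, $W_{t+1}=W_t$. In the second, $W_{t+1}\le e^{Y_{t+1}}$ and the hypothesis applies. Thus $\mathbb EW_{t+1}\le e^{c_t}\,\mathbb EW_t$. Since $W_1\le e^{Y_1}$, Markov's inequality for $W_{T+1}$ completes the proof. ∎

## B Analysis for Smooth Strongly Convex Functions

### B.1 Proof of Theorem 2

If $R=0$, then $D_1=\Gamma=0$ and the iterates stay at $x^*$. Otherwise, define
$$\nu=\frac\ell{800R^2},\qquad Y_t=\nu\,(t+\gamma-1)^2D_t^2,\qquad c=\frac{\ell\beta H}{\mu^2R^2}.$$
Then $Y_t<2\ell$ is equivalent to $D_t<40R/(t+\gamma-1)$. We verify the hypothesis of Lemma 2 with $h=2\ell$ and $c_t=c$.

Fix $t\le T$, write $s=t+\gamma$, condition on $\mathcal F_{t-1}$, and suppose $Y_t<2\ell$. Since $\gamma\ge80\kappa\ge80$, we have $D_t\le40R/\gamma$ and $sD_t\le50R$. We apply Lemma 1 to $g=g(x_t;\xi_t)$ with
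$$w=x_t-x^*,\quad m=\nabla F(x_t),\quad\eta=\frac4{\mu s},\quad\lambda=\nu s^2,\quad\rho^2=\alpha D_t^2+\beta,\quad\sigma^2=d_{\mathsf{eff}}\,\rho^2.$$

**Checking the conditions.** Fact (F3) gives $\langle w,m\rangle\ge0$. Condition (i) follows from $\mu R=\ell\Gamma$ and the three lower bounds on $\gamma$:
$$\|m\|\le LD_t\le\frac{40\kappa\ell\,\Gamma}\gamma\le\frac\Gamma4,\qquad\sigma^2\le\frac{1600\,\alpha HR^2}{\gamma^2}+\beta H\le\frac{3\mu^2R^2}\gamma\le\frac{\Gamma^2}{16}.$$
Conditions (ii) and (iii) hold because
$$\lambda\eta\Gamma D_t=\frac{sD_t}{200R}\le\frac14,\qquad\lambda\eta^2\Gamma^2=\frac1{50\ell}\le\frac12.$$

**Bounding one step.** We have $2\eta L=8\kappa/s\le1/4$. By (F2) and (F3), the gradient terms in Lemma 1 satisfy
$$\lambda\big[-\eta\langle w,m\rangle+2\eta^2\|m\|^2\big]\le-\tfrac34\lambda\eta\mu D_t^2=-3\nu sD_t^2.$$
Since $s\ge800\alpha H/\mu^2$, the noise terms satisfy
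$$2\lambda\eta^2\sigma^2+\frac{\sigma\rho}{\Gamma^2}\le\frac{\sigma^2+\ell\sigma\rho}{\ell\,\Gamma^2}=\frac{\ell H(\alpha D_t^2+\beta)}{\mu^2R^2}\le\nu sD_t^2+c.$$
By (F1), $Y_{t+1}\le\lambda\|w-\eta\,\mathsf{clip}_\Gamma(g)\|^2$. Lemma 1 therefore gives
$$\ln\mathbb E\big[e^{Y_{t+1}}\mid\mathcal F_{t-1}\big]\le\nu(s^2-2s)D_t^2+c\le Y_t+c.$$

**Conclusion.** By the definition of $R$,
$$Y_1+Tc\le\frac\ell{R^2}\Big(\gamma^2D_1^2+\frac{T\beta H}{\mu^2}\Big)\le\ell.$$
Lemma 2 yields $\mathbb P(\max_{t\le T+1}Y_t\ge2\ell)\le e^{-\ell}\le\delta$. ∎

### B.2 Proof of Theorem 1

Apply Theorem 2 with $\alpha=0$, $\beta=\|\Sigma\|_2$ and $d_{\mathsf{eff}}=\mathsf{Tr}(\Sigma)/\|\Sigma\|_2$, taking $d_{\mathsf{eff}}=1$ if $\Sigma=0$. Then $\beta H=\mathsf{Tr}(\Sigma)+\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2}\,\ell$, so the two definitions of $R$ agree. The bound on $\|x_{T+1}-x^*\|$ follows from $\sqrt{y+z}\le\sqrt y+\sqrt z$. ∎

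## C Analysis for Smooth Convex and Lipschitz Convex Functions

We prove Theorems 3 and 4 together. Set $G=0$ in the smooth case and $L=0$ in the Lipschitz case, and let $\zeta=LD_1+G$. Write $\Delta_t=F(x_t)-F(x^*)$, $w=x_t-x^*$ and $m=\nabla F(x_t)$. In both cases,
$$0\le\Delta_t\le\langle w,m\rangle,\qquad\|m\|^2\le L\langle w,m\rangle+G^2,\qquad\|m\|\le2\zeta\ \text{ if }D_t\le2D_1. \tag{3}$$
By convexity, it suffices to bound $\frac1T\sum_{t\le T}\Delta_t$.

**The case $\Gamma\ge4(\sigma+\zeta)$.** Define $\eta$, $\lambda$ and $Y_t$ by
$$\frac1\eta=4L+\frac{8\ell\Gamma+2\sqrt{T(\sigma^2+G^2)}}{D_1},\qquad\lambda=\frac\ell{D_1^2},\qquad Y_t=\lambda\Big(D_t^2+\frac\eta2\sum_{j<t}\Delta_j\Big).$$
This step size lies in the stated range. Suppose $Y_t<4\ell$, so that $D_t\le2D_1$. Condition (i) of Lemma 1 follows from (3). Conditions (ii) and (iii) follow from $\eta\Gamma\le D_1/(8\ell)$. Using (F1), Lemma 1, (3) and $2\eta L\le1/2$, we get
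$$\ln\mathbb E\big[e^{Y_{t+1}}\mid\mathcal F_{t-1}\big]\le Y_t+\frac{\lambda\eta}2\big(\Delta_t-\langle w,m\rangle\big)+2\lambda\eta^2(\sigma^2+G^2)+\frac{\sigma\rho}{\Gamma^2}\le Y_t+\frac\ell{2T}+\frac\ell T.$$
Since $Y_1=\ell$, Lemma 2 shows that $Y_{T+1}<4\ell$ with probability at least $1-e^{-3\ell/2}\ge1-\delta$. On that event,
$$\frac1T\sum_{t\le T}\Delta_t\le\frac{8D_1^2}{\eta T}=\frac{32LD_1^2}T+64D_1\sqrt{\frac{\rho(\sigma+\zeta)\ell}T}+16D_1\sqrt{\frac{\sigma^2+G^2}T}.$$

**The case $\Gamma<4(\sigma+\zeta)$.** Choose any $\eta$ in the stated range with $\eta\le D_1/(T\Gamma)$. By (F1), $D_{t+1}\le D_t+\eta\Gamma$, so $D_t\le2D_1$ for all $t\le T$. Then (3) gives
$$\Delta_t\le4\zeta D_1\le\frac{64\zeta D_1(\sigma+\zeta)^2}{\Gamma^2}=\frac{64D_1\zeta(\sigma+\zeta)\ell}{\rho T}\le64\,\mathcal E(\zeta).\qquad∎$$

## D Martingale Concentration: Proof of Theorem 5

Let $(\mathcal F_t)$ be the filtration of the martingale. Let $r$ be the threshold in the statement, and note that $r\ge\Gamma$. Put $Y_t=\|M_{t-1}\|^2/(4r\Gamma)$ and $h=r/(4\Gamma)$. Then $Y_1=0$, and $Y_t<h$ is equivalent to $\|M_{t-1}\|<r$. On this event, $Y_{t+1}-Y_t=A+B$ with
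$$A=\frac{\langle M_{t-1},v_t\rangle}{2r\Gamma}\in\big[-\tfrac12,\tfrac12\big],\qquad B=\frac{\|v_t\|^2}{4r\Gamma}\in\big[0,\tfrac14\big].$$
Since $A$ has conditional mean zero, (1) verifies the hypothesis of Lemma 2 with $c_t=\frac{p_t}{2\Gamma^2}+\frac{q_t}{2r\Gamma}$. Using $T\bar q\le r^2/4$, we conclude that
$$\mathbb P\Big(\max_{t\le T}\|M_t\|\ge r\Big)\le\exp\Big(\frac{T\bar p}{2\Gamma^2}+\frac{T\bar q}{2r\Gamma}-\frac r{4\Gamma}\Big)\le\exp\Big(\frac{T\bar p}{2\Gamma^2}-\frac r{8\Gamma}\Big)\le\delta.\qquad∎$$
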